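# Lower limits of tangent directions and differential inequalities for value functions with irregular data

Claude

*Autonomous unpublished manuscript*

We strengthen the differential inequalities of Mirică (2004) for the value function of an autonomous Bolza problem over absolutely continuous trajectories. The data need not be continuous, convex or bounded, and optimal trajectories need not exist. Where the state space is locally closed, the peritangent (Clarke) inequalities hold on a cone generated by the lower limit of the convexified, length-normalized contingent directions to the trajectories. Under a local pointedness condition, no larger set of directions works for all functions that are monotone along trajectories. The opposite forward inequality holds, in a nonzero direction, at every point of finite value outside the closure of the target. On the set of interior points where the cone has nonempty interior, the value function is differentiable at almost every point where it is finite, and satisfies there the same intrinsic Hamilton-Jacobi-Bellman equation forward and backward in time. Explicit forms are given under semicontinuity hypotheses, including at boundary points under an inward pointing or a convexity assumption.

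2020 Mathematics Subject Classification: 49L20, 49J52, 34A60, 49J53.

## 1. Introduction

Our purpose is to improve the main result of Mirică [16, Theorem 5.1] on the first-order behaviour of the value function $W$ of a general Bolza problem. That theorem has two halves.

The first gives inequalities $\overline DW(y;v)+v^0\ge0$ for directions $(v,v^0)$ tangent to the trajectories and their cost. The strong form, with Clarke's derivative, is proved for *peritangent* directions, which must be realized from all nearby points and at all small time scales. Such directions are exhibited in [16] only at interior points, for Lipschitz or continuously parameterized fields. For a discontinuous running cost there may be none (Example 7.1).

The second half gives the opposite inequality $\underline DW(y;v)+v^0\le0$ in some direction. Forward in time, it requires either an optimal trajectory, or affine growth together with a continuous running cost and a closed target. Backward in time, it requires an optimal trajectory arriving at $y$.

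Our main tool is an exact formula, Theorem 3.1. On a locally closed state space, and for arbitrary dynamics, the length-normalized directions that are realized uniformly form the lower limit of the *convex hulls* of those realized pointwise along *some* sequence of scales. This leads to closed convex cones $\Lambda^\pm(y)$ and to the following results (Theorems 5.1 and 5.2).

1. Where the state space is locally closed, both Clarke inequalities hold on $\Lambda^\pm(y)$. On the interior of these cones even the lower contingent derivatives satisfy them. Under a pointedness condition, $\Lambda^\pm(y)$ is exactly the set of directions for which monotonicity along trajectories implies the Clarke inequality.
2. The opposite forward inequality holds at every point of finite value outside the closure of the target, with no assumption on the data. This settles the point left aside in [16, Remark 5.2].
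3. On the open set of interior points where $\Lambda^+$ has nonempty interior, $W$ is differentiable at almost every point where it is finite. The opposite backward inequality then also holds almost everywhere, even if no optimal trajectory exists.

We also compute the peritangent directions at boundary points for two classes of fields, a problem raised in [16, Remark 3.6].

Contingent inequalities for regular data are due to Frankowska [12] and Berkovitz [5], among others, and infinitesimal generators of reachable sets are studied in [11, 17]. For irregular data, the closest results known to us besides [16] are those of Dal Maso and Frankowska [9, 10]. They treat unconstrained problems of the calculus of variations. In [10] the Lagrangian is Borel, superlinear and locally bounded, minimizers are assumed to exist, and the value function is shown to be locally Lipschitz and to satisfy Hamilton-Jacobi inequalities. Our results cover such problems without superlinearity or minimizers, and allow irregular state-dependent velocity sets. For stratified systems, realizable velocities and Hamilton-Jacobi inequalities are treated in [3, 4]. We assume no stratification, and we do not address uniqueness of solutions.

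Several ideas are borrowed. Theorem 3.1 is modelled on the formula of Cornet and Penot for the Clarke cone of a closed set (see [2, Chapter 4]), and on the convexification argument of Guseinov, Subbotin and Ushakov [14]. Those results concern closed sets. Here neither the reachable sets nor the epigraph or subgraph of $W$ need be closed, so we have to construct exact trajectories. Lemma 3.2 is a counterpart of Rockafellar's hypertangency theorem [18]. The passage from cone monotonicity to differentiability comes from [6, 8].

Section 2 fixes notation, Section 3 studies tangent directions, and Section 4 recalls monotonicity. The main theorems are in Section 5, their explicit forms in Section 6, and examples in Section 7.

## 2. Notation and auxiliary results

Norms are Euclidean, $B_r(y)$ is an open ball, and $\operatorname{cone}A=\{\lambda a:\lambda\ge0,\ a\in A\}$. We put
$$\operatorname*{Liminf}_{x\to y}A(x):=\{a:\ d(a,A(x))\to0\text{ as }x\to y\},$$
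where $x=y$ is allowed and $d(a,\emptyset)=\infty$. This set is closed, and it is convex if all $A(x)$ are convex. A set $X$ is *locally closed at* $y\in X$ if $X\cap\overline B_r(y)$ is closed for some $r>0$.

The contingent and Clarke cones are
$$K_y^+X:=\{v:\ \exists s_m\to0_+,\ v_m\to v\text{ with } y+s_mv_m\in X\},$$
$$C_y^+X:=\{v:\ \forall X\ni x_m\to y,\ s_m\to0_+,\ \exists v_m\to v\text{ with } x_m+s_mv_m\in X\},$$
and $K_y^-X:=-K_y^+X$, $C_y^-X:=-C_y^+X$. Clarke cones are closed and convex.

Let $V:X\to[-\infty,\infty]$ be finite at $y$, and let $S(V):=\{(x,z)\in X\times\mathbb R:z\le V(x)\}$. We denote by $\underline D_K^+V(y;v)$ and $\overline D_K^+V(y;v)$ the lower and upper limits of $[V(y+sw)-V(y)]/s$ as $(s,w)\to(0_+,v)$ with $y+sw\in X$. Further,
$$\overline D_C^+V(y;v):=\sup\{z:(v,z)\in C^+_{(y,V(y))}S(V)\}.$$
For each of these three derivatives, the left version is $D^-V(y;v):=D^+(-V)(y;-v)$, in agreement with [16, (2.5)]. The Clarke cone of $S(V)$ contains $(0,-1)$, so
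$$\overline D_C^+V(y;v)+v^0\ge0\iff(v,-v^0)\in C^+_{(y,V(y))}S(V).\tag{2.1}$$

We use four known results. The last three are needed only in Section 6.

**(A)** [8] A function $\mathbb R^n\to\mathbb R$ that is nondecreasing in each variable is Fréchet differentiable almost everywhere. The same holds on a closed box, by composition with the projection onto the box.

**(B)** [18] If $X$ is locally closed at $y$ and $v\in\operatorname{Int}C_y^+X$, there is $\delta>0$ such that $x+tw\in X$ for all $x\in X\cap B_\delta(y)$, $0\le t<\delta$, $w\in B_\delta(v)$.

**(C)** [13, 15] (see also [7]) Let $G(t,x)$, for $(t,x)\in[0,1]\times\mathbb R^N$, be nonempty closed subsets of a fixed ball. If $G$ is jointly Lebesgue-Borel measurable and lower semicontinuous in $x$, then $x'\in G(t,x)$ has an absolutely continuous solution from every initial point.

**(D)** [1, Sections 3.2–3.3], [14] Let $X\subset\mathbb R^N$ be locally compact, and let $G$ be upper semicontinuous on $X$ with compact convex values. If $G(x)\cap\overline{\operatorname{co}}K_x^+X\ne\emptyset$ for all $x\in X$, then from every point of $X$ there is a solution of $x'\in G(x)$ that stays in $X$ for a positive time.

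## 3. Tangent directions to the trajectories and their lower limits

Let $Y_0\subset\mathbb R^n$, let $F(x)\subset\mathbb R^n$ for $x\in Y_0$, and let $g_0$ be a real function on the graph of $F$. These data are arbitrary. We write $\hat v=(v,v^0)\in\mathbb R^n\times\mathbb R$ and
$$\hat F(x):=\{(v,g_0(x,v)):v\in F(x)\}.$$
Limits in $x$ are taken within $Y_0$.

An *arc* is an absolutely continuous map $\gamma:[0,T]\to Y_0$, with $T\ge0$, such that $\gamma'\in F(\gamma)$ a.e. and $g_0(\gamma,\gamma')$ is integrable. Its cost, increment and length are
$$c(\gamma):=\int_0^Tg_0(\gamma,\gamma')\,dt,\qquad \Delta(\gamma):=\big(T,\ \gamma(T)-\gamma(0),\ c(\gamma)\big),$$
$$L(\gamma):=\int_0^T|(1,\gamma',g_0(\gamma,\gamma'))|\,dt.$$
All three are additive under concatenation, and $|\Delta|\le L$. Let $\mathcal A^+(x)$ be the set of arcs starting at $x$, and $\mathcal A^-(x)$ the set of arcs ending at $x$. Both contain the trivial arc, for which $T=0$.

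Two elementary facts will be used repeatedly.

*Continuation.* Consider a family of arcs starting at $x$, totally ordered by extension, with lengths at most $\ell$. If $Y_0\cap\overline B_\ell(x)$ is closed, they are all restrictions of one arc whose duration is the supremum of their durations. Indeed, $(1,\gamma',g_0(\gamma,\gamma'))$ is integrable on the union of their intervals. Hence the union of the arcs has a limit at the right endpoint, and this limit lies in $Y_0$.

*Time reversal.* The map $t\mapsto\gamma(T-t)$ is an arc for the data $-F(x)$ and $g_0(x,-v)$, with the same cost and length. Statements about $\mathcal A^-$ therefore follow from those about $\mathcal A^+$.

The generalized contingent directions are collected in the cones
$$\mathcal K^\pm(y):=\{\lim\Delta(\gamma_m)/s_m:\ \gamma_m\in\mathcal A^\pm(y),\ s_m\to0_+\}\subset\mathbb R^{n+2}.\tag{3.1}$$
In the notation of [16], $\widehat{GK}^\pm_F(y)=\{\hat v:(1,\hat v)\in\mathcal K^\pm(y)\}$. The nonzero horizon directions are the $\hat v\ne0$ with $(0,\hat v)\in\mathcal K^\pm(y)$.

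The peritangent set $\hat P^\pm_F(y)$ consists of the $\hat v$ such that, whenever $x_m\to y$ and $s_m\to0_+$, there are, for large $m$, arcs $\gamma_m\in\mathcal A^\pm(x_m)$ of duration $s_m$ with $\Delta(\gamma_m)/s_m\to(1,\hat v)$. For the horizon set $\hat P_F^{\pm\infty}(y)$ one asks instead for $\Delta(\gamma_m)/s_m\to(0,\hat v)$.

We shall disregard the duration and keep only an upper bound for the cost. To this end put $\Gamma_0:=\mathbb R\times\{0\}\times[0,\infty)\subset\mathbb R\times\mathbb R^n\times\mathbb R$ and
$$\Pi^\pm(y):=\Big\{\hat v:\ (0,\hat v)\in\operatorname*{Liminf}_{(x,s)\to(y,0_+)}\big[s^{-1}\Delta(\mathcal A^\pm(x))+\Gamma_0\big]\Big\}.$$
This is a closed cone containing $\hat P_F^\pm(y)\cup\hat P_F^{\pm\infty}(y)$.

Next we normalize by length. Let
$$R^\pm(x,s):=\{\Delta(\gamma)/s:\ \gamma\in\mathcal A^\pm(x),\ L(\gamma)\le s\},$$
$$\mathcal N^\pm(x):=\{\lim a_m:\ a_m\in R^\pm(x,s_m),\ s_m\to0_+\}.$$
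These sets lie in the closed unit ball and contain $0$. Finally, define
$$M^\pm(y):=\Big\{\hat v:\ (0,\hat v)\in\operatorname*{Liminf}_{x\to y}\big[\operatorname{co}\mathcal N^\pm(x)+\Gamma_0\big]\Big\},\qquad\Lambda^\pm(y):=\overline{\operatorname{cone}}\,M^\pm(y).\tag{3.2}$$
The sets $M^\pm(y)$ are convex and contain $0$. Their definition requires no uniformity of scales with respect to $x$.

**Theorem 3.1.** *Let $Y_0$ be locally closed at $y$. For every closed convex cone $\Gamma\subset\mathbb R^{n+2}$,*
$$\operatorname*{Liminf}_{(x,s)\to(y,0_+)}\big[R^\pm(x,s)+\Gamma\big]=\operatorname*{Liminf}_{x\to y}\big[\operatorname{co}\mathcal N^\pm(x)+\Gamma\big].\tag{3.3}$$
*In particular, $\Lambda^\pm(y)\subset\Pi^\pm(y)$. If $\hat F$ is bounded near $y$, then*
$$\hat P_F^\pm(y)=\operatorname*{Liminf}_{x\to y}\widehat{GK}_F^\pm(x)=\operatorname*{Liminf}_{x\to y}\operatorname{co}\widehat{GK}_F^\pm(x).\tag{3.4}$$

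**Proof.** We treat the sign $+$. If $d(a,R^+(x,s)+\Gamma)\le\varepsilon$ for all small $s$, then $d(a,\mathcal N^+(x)+\Gamma)\le\varepsilon$, because the sets $R^+(x,s)$ lie in the unit ball. This proves "$\subset$" in (3.3).

Conversely, let $a$ belong to the right-hand side, and let $\varepsilon>0$. Choose $\delta>0$ such that $D:=Y_0\cap\overline B_{2\delta}(y)$ is closed and
$$d(a,\operatorname{co}\mathcal N^+(z)+\Gamma)<\varepsilon\qquad\forall z\in D.\tag{3.5}$$
Fix $x\in Y_0\cap B_\delta(y)$ and $0<s<\delta$, and put $\varphi:=d(\cdot,\Gamma)$. Consider the pairs $(\gamma,\sigma)$ with $\gamma\in\mathcal A^+(x)$ and
$$L(\gamma)\le\sigma\le s,\qquad\varphi(\sigma a-\Delta(\gamma))\le\varepsilon(s+\sigma).\tag{3.6}$$
The trivial arc with $\sigma=0$ is such a pair. Write $(\gamma,\sigma)\preceq(\tilde\gamma,\tilde\sigma)$ if $\tilde\gamma$ extends $\gamma$ and $\sigma\le\tilde\sigma$.

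Every chain has an upper bound. It consists of the arc given by continuation and the supremum of the numbers $\sigma$, since (3.6) passes to the limit along the chain. By Zorn's lemma there is a maximal pair $(\gamma,\sigma)$. We claim that $\sigma=s$.

Suppose $\sigma<s$. Let $z\in D$ be the endpoint of $\gamma$, and put $b:=\sigma a-\Delta(\gamma)$. If $b\in\Gamma$, then $(\gamma,\sigma+h)$ satisfies (3.6) for small $h>0$, contrary to maximality.

If $b\notin\Gamma$, then $\varphi$ is differentiable at $b$. Its gradient $\nu$ is a unit vector with $\langle\nu,\cdot\rangle\le0$ on $\Gamma$. By (3.5), some $k\in\operatorname{co}\mathcal N^+(z)$ satisfies $\langle\nu,a-k\rangle<\varepsilon$. As this condition is affine in $k$, we may take $k\in\mathcal N^+(z)$. Choose $h_j\to0_+$ and $\eta_j\in\mathcal A^+(z)$ with $L(\eta_j)\le h_j$ and $\Delta(\eta_j)/h_j\to k$. For large $j$ we have $\sigma+h_j\le s$ and
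$$\varphi(b+h_ja-\Delta(\eta_j))=\varphi(b)+h_j\langle\nu,a-k\rangle+o(h_j)\le\varepsilon(s+\sigma+h_j).$$
Thus $\gamma$ followed by $\eta_j$, paired with $\sigma+h_j$, satisfies (3.6). This again contradicts maximality.

Hence $\sigma=s$, and (3.6) gives $d(a,R^+(x,s)+\Gamma)\le2\varepsilon$. This proves (3.3). Taking $\Gamma=\Gamma_0$ gives $M^+(y)\subset\Pi^+(y)$, and therefore $\Lambda^+(y)\subset\Pi^+(y)$.

For (3.4), the inclusions from left to right follow as in the first paragraph. Let $\mu$ bound $|(1,\hat w)|$ for $\hat w\in\hat F(x)$ and $x$ near $y$. Arcs of small duration $T$ that start near $y$ satisfy $L\le\mu T$. Consequently $(1,\hat w)/\mu\in\mathcal N^+(x)$ whenever $\hat w\in\widehat{GK}_F^+(x)$ and $x$ is near $y$.

Let $\hat v$ belong to the last set in (3.4), and let $0<\theta<1$. Apply (3.3) with $\Gamma=\{0\}$ to $(1,\hat v)/\mu$ at the scale $\mu(1+\theta)s$. For $(x,s)$ near $(y,0_+)$ we obtain an arc from $x$ with
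$$|\Delta(\gamma)-(1+\theta)s(1,\hat v)|\le\theta s.$$
Its duration lies in $[s,(1+2\theta)s]$, so restriction to $[0,s]$ changes its increment by at most $2\mu\theta s$. Since $\theta$ is arbitrary, $\hat v\in\hat P_F^+(y)$. ∎

In interior directions, approximate reachability becomes exact.

**Lemma 3.2.** *Let $Y_0$ be locally closed at $y$, and let $\hat v\in\operatorname{Int}\Lambda^+(y)$. There are $\delta,\lambda>0$ with the following property. For all $x\in Y_0\cap B_\delta(y)$, $0<s<\delta$ and $w\in B_\delta(v)$, some arc $\gamma$ goes from $x$ to $x+sw$ and satisfies*
$$L(\gamma)\le\lambda s,\qquad c(\gamma)\le sv^0.$$
*For $\hat v\in\operatorname{Int}\Lambda^-(y)$, the same holds with an arc from $x-sw$ to $x$.*

**Proof.** The convex set $\operatorname{cone}M^+(y)$ has the same interior as its closure, so it contains a simplex with $\hat v$ in its interior. Since $M^+(y)$ is convex and contains $0$, all the vertices lie in $\lambda M^+(y)$ for some $\lambda>0$. Hence $\overline B_{2r}(\hat v)\subset\lambda M^+(y)$ for some $r>0$.

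Distance functions are 1-Lipschitz, so their convergence to zero in (3.3) is uniform on compact sets. Thus there is $\delta_0>0$ such that $D:=Y_0\cap\overline B_{\delta_0}(y)$ is closed and the following holds.

($*$) For $z\in D$, $0<h\le\delta_0$ and $\hat u\in\overline B_{2r}(\hat v)$, there are an arc $\eta$ from $z$ to some $z'$ and a number $c'\ge c(\eta)$ such that $L(\eta)\le\lambda h$ and $|(z'-z,c')/h-\hat u|\le r$.

Put $\delta:=\min\{r,\delta_0/(1+\lambda)\}$, and let $x,s,w$ be as in the statement. Set $s_k:=2^{-k}s$ and $(x_0,c_0):=(x,0)$. We construct points $(x_k,c_k)$ such that
$$(x+sw,sv^0)-(x_k,c_k)=s_k\hat w_k,\qquad|\hat w_k-\hat v|\le r.\tag{3.7}$$
This holds for $k=0$. Given $(x_k,c_k)$, apply ($*$) with $z=x_k$, $h=s_{k+1}$ and $\hat u=2\hat w_k-\hat v$. Put $(x_{k+1},c_{k+1}):=(z',c_k+c')$. Then
$$\hat w_{k+1}-\hat v=\hat u-(z'-z,c')/h,$$
so (3.7) persists. The lengths add up to at most $\lambda s$, which keeps every $x_k$ in $D$.

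By continuation, the pieces form a single arc. By (3.7), it ends at $x+sw$ and has cost at most $\lim c_k=sv^0$. ∎

We define the *solid part* of the state space by
$$Y_0^s:=\{y\in\operatorname{Int}Y_0:\ \operatorname{Int}\Lambda^+(y)\ne\emptyset\}.$$

**Theorem 3.3.** *The set $Y_0^s$ is open, and $\mathcal K^+(x)=\mathcal K^-(x)$ for almost every $x\in Y_0^s$.*

**Proof.** Let $y\in Y_0^s$, and take $\hat v,\delta,\lambda$ from Lemma 3.2 with $B_\delta(y)\subset Y_0$. For $x\in B_\delta(y)$ and $w\in B_\delta(v)$, the lemma gives $(0,w,v^0)/\lambda\in\mathcal N^+(x)+\Gamma_0$. Hence $B_\delta(v)\times[v^0,\infty)\subset\Lambda^+(x)$ for all $x\in B_\delta(y)$. Thus $Y_0^s$ is open, and it suffices to prove the second assertion in $B_\delta(y)$.

For an open ball $B\subset\mathbb R^{n+2}$ with rational centre and radius, and for $j\ge1$, put
$$E(B,j):=\{x\in B_\delta(y):\ \Delta(\gamma)/s\notin B\ \text{ for all }\gamma\in\mathcal A^-(x),\ 0<s<1/j\}.$$
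Suppose that $a\in\mathcal K^+(x)\setminus\mathcal K^-(x)$. Then $x\in E(B,j)$ for some $j$ and some $B\ni a$. Choose $\theta>0$ with $\overline B_{2\lambda\theta}(a)\subset B$. Choose also $\gamma_m\in\mathcal A^+(x)$ and $s_m\to0_+$ with $\Delta(\gamma_m)/s_m\to a$. The endpoints of these arcs satisfy $z_m=x+O(s_m)$.

For large $m$, Lemma 3.2 prolongs $\gamma_m$ to any point of the open ball $z_m+\theta s_mB_\delta(v)$, adding length at most $\lambda\theta s_m$. The prolonged arc has $\Delta/s_m\in B$. Therefore this ball misses $E(B,j)$, and hence its closure. Its radius is $\theta\delta s_m$ and it lies within $O(s_m)$ of $x$. So $x$ belongs to $\operatorname{Cl}E(B,j)$ but is not a density point of that set.

There are countably many pairs $(B,j)$. By Lebesgue's density theorem, $\mathcal K^+(x)\subset\mathcal K^-(x)$ almost everywhere. For the reverse inclusion, exchange $\mathcal A^+$ and $\mathcal A^-$, let $z_m$ be the initial point of $\gamma_m$, and precede $\gamma_m$ by the arc from $z_m-\theta s_mw$ to $z_m$ given by the same lemma. ∎

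**Remark 3.4.** Solidity requires neither continuity nor controllability. Suppose that $y\in\operatorname{Int}Y_0$, that $g_0$ is Borel, and that for $x$ near $y$ the set $F(x)$ contains a fixed basis $w_1,\dots,w_n$ with $|g_0(x,w_i)|\le C$. Straight segments show that $(w_i,C)\in\Lambda^+(y)$. Since also $(0,1)\in\Lambda^+(y)$, we get $y\in Y_0^s$. With time as a state variable, this covers every unconstrained problem of the calculus of variations with a locally bounded Borel Lagrangian.

## 4. The value function and its monotonicity

Let $Y_1\subset\partial Y_0$ be disjoint from $Y_0$, and let $g:Y_1\to\mathbb R$ be arbitrary. An *admissible trajectory* is defined like an arc, except that $T>0$, $\gamma([0,T))\subset Y_0$ and $\gamma(T)\in Y_1$. This is the class $\Omega_1$ of [16].

The value function is given by $W:=g$ on $Y_1$ and
$$W(y):=\inf\{g(\gamma(T))+c(\gamma):\ \gamma\text{ admissible},\ \gamma(0)=y\}\in[-\infty,\infty],\qquad y\in Y_0.$$
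Put $Y_0^d:=\{y\in Y_0:W(y)\in\mathbb R\}$. At points of $Y_0$, derivatives are those of $W|_{Y_0}$. For $\xi\in Y_1$, we let $\mathcal A^-(\xi)$ be the set of admissible trajectories ending at $\xi$, and we define $\mathcal K^-(\xi)$ by (3.1).

A function $V$ is *monotone* if $V(\gamma(0))\le V(\gamma(T))+c(\gamma)$ for every arc $\gamma$ in its domain. In that case $-V$ is monotone for the time-reversed data. We recall the following form of [16, Theorem 4.1].

**Lemma 4.1.** *Every arc or admissible trajectory $\gamma$ satisfies $W(\gamma(0))\le W(\gamma(T))+c(\gamma)$. If $W$ is finite at both ends, then it is finite along $\gamma$, and the defect*
$$e(\gamma):=W(\gamma(T))+c(\gamma)-W(\gamma(0))$$
*satisfies $0\le e(\eta)\le e(\gamma)$ for every restriction $\eta$ of $\gamma$ to a subinterval.*

**Proof.** For admissible $\gamma$, the first inequality follows from the definition of $W$. For an arc, concatenate it with the admissible trajectories from its endpoint and take the infimum. Thus $t\mapsto W(\gamma(t))+c(\gamma|_{[0,t]})$ is nondecreasing, which gives the remaining assertions. ∎

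## 5. The main theorems

**Theorem 5.1.** *For arbitrary data, the value function has the following properties.*

*(i) At every $y\in Y_0^d$,*
$$\overline D_C^\pm W(y;v)+v^0\ge0\qquad\forall\hat v\in\Pi^\pm(y).\tag{5.1}$$
*If $Y_0$ is locally closed at $y$, this holds in particular for all $\hat v\in\Lambda^\pm(y)$.*

*(ii) If $Y_0$ is locally closed at $y\in Y_0^d$, then*
$$\underline D_K^\pm W(y;v)+v^0\ge0\qquad\forall\hat v\in\operatorname{Int}\Lambda^\pm(y).\tag{5.2}$$

*(iii) Let $y\in Y_0^d$. Suppose that no sequence $\xi_k\in Y_1$ satisfies both $\xi_k\to y$ and $g(\xi_k)\to W(y)$; this is automatic if $y\notin\operatorname{Cl}Y_1$. Then there is a unit vector $(\tau,v,v^0)\in\mathcal K^+(y)$ such that*
$$\underline D_K^+W(y;v)+v^0\le0\le\overline D_K^+W(y;v)+v^0.\tag{5.3}$$
*The same conclusion holds with the sign $-$ at every $y\in Y_0^d\cup Y_1$ for which there are $\gamma_k\in\mathcal A^-(y)$ with $e(\gamma_k)\to0$ and $\inf_k|\Delta(\gamma_k)|>0$.*

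*(iv) At almost every $y\in Y_0^s\cap Y_0^d$, the function $W$ is Fréchet differentiable, $\mathcal K^+(y)=\mathcal K^-(y)$, and*
$$\min\big\{\langle DW(y),v\rangle+v^0:\ (\tau,v,v^0)\in\mathcal K^\pm(y),\ |(\tau,v,v^0)|=1\big\}=0.\tag{5.4}$$

**Proof.** Parts (i) and (ii) use only monotonicity, so by time reversal it suffices to prove them for the sign $+$.

(i) Let $\hat v\in\Pi^+(y)$. Take $S(W)\ni(x_m,z_m)\to(y,W(y))$ and $s_m\to0_+$. There are vectors $\hat v_m\to\hat v$ and arcs from $x_m$ to $x_m+s_mv_m$ with cost at most $s_mv_m^0$. By Lemma 4.1,
$$W(x_m+s_mv_m)\ge W(x_m)-s_mv_m^0\ge z_m-s_mv_m^0.$$
Hence $(v,-v^0)$ lies in the Clarke cone of $S(W)$, and (2.1) gives (5.1). The last assertion follows from Theorem 3.1.

(ii) Lemmas 3.2 and 4.1 give $\delta>0$ such that
$$W(x)\le W(x+sw)+sv^0\qquad\forall x\in Y_0\cap B_\delta(y),\ 0<s<\delta,\ w\in B_\delta(v).\tag{5.5}$$
Taking $x=y$ proves (5.2). Note that (5.5) does not require $W(y)$ to be finite.

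(iii) Let $\gamma_k$ be a minimizing sequence of admissible trajectories from $y$, so that $e(\gamma_k)\to0$. If $\Delta(\gamma_k)\to0$ along a subsequence, the corresponding endpoints satisfy $\xi_k\to y$ and $g(\xi_k)\to W(y)$, which is excluded. We may therefore assume $|\Delta(\gamma_k)|\ge\rho>0$.

Take any sequence $s_m\to0_+$ with $s_m<\rho$, and choose $k=k(m)$ with $e(\gamma_k)\le s_m^2$. Let $\eta_m$ be the restriction of $\gamma_k$ up to the first time $t$ at which $|\Delta(\gamma_k|_{[0,t]})|=s_m$. This time precedes the terminal time, so $\eta_m$ is an arc. It lies in $\overline B_{s_m}(y)$.

Write $\Delta(\eta_m)=s_m(\tau_m,v_m,v_m^0)$. Along a subsequence, the unit vectors $(\tau_m,v_m,v_m^0)$ converge to a unit vector $(\tau,v,v^0)\in\mathcal K^+(y)$. By Lemma 4.1,
$$0\le\frac{W(y+s_mv_m)-W(y)}{s_m}+v_m^0=\frac{e(\eta_m)}{s_m}\le s_m.$$
The difference quotient thus tends to $-v^0$, and (5.3) follows.

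For the sign $-$, let $\eta_m$ be the shortest final piece of $\gamma_{k(m)}$ with $|\Delta(\eta_m)|=s_m$. It lies in $\overline B_{s_m}(y)$ and starts at $y-s_mv_m\in Y_0$. The same estimate gives $[W(y)-W(y-s_mv_m)]/s_m\to-v^0$.

(iv) Fix $y_0\in Y_0^s$ and $\hat v\in\operatorname{Int}\Lambda^+(y_0)$. Take $\delta$ such that (5.5) holds at $y_0$ and $B_\delta(y_0)\subset Y_0$. Choose a basis $w_1,\dots,w_n$ of $\mathbb R^n$ in $B_\delta(v)$, and $q\in\mathbb R^n$ with $\langle q,w_i\rangle=v^0$ for every $i$. Put
$$f(x):=\arctan\big(W(x)+\langle q,x\rangle\big),\qquad\arctan(\pm\infty):=\pm\pi/2.$$
By (5.5), the map $t\mapsto f(y_0+\sum t_iw_i)$ is nondecreasing in each variable on a small box around $0$. By (A), $f$ is differentiable almost everywhere near $y_0$. If $W$ is finite at a point of differentiability of $f$, then it is finite nearby and differentiable at that point. A countable covering shows that $W$ is differentiable almost everywhere in $Y_0^s\cap Y_0^d$.

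Let $y$ be such a point of differentiability. For $(\tau,u,u^0)\in\mathcal K^+(y)$, Lemma 4.1 gives $W(y)\le W(y+s_mu_m)+s_mu_m^0$ along a defining sequence. Hence $\langle DW(y),u\rangle+u^0\ge0$. Since $y\in\operatorname{Int}Y_0$, we have $y\notin\operatorname{Cl}Y_1$, so (iii) provides a unit vector for which equality holds. This proves (5.4) for the sign $+$, and Theorem 3.3 gives the rest. ∎

The next result shows when the cones in (i) are the largest that monotonicity permits.

**Theorem 5.2.** *Let $Y_0$ be locally closed at $y$, and let $U:=Y_0\cap B_r(y)$. Assume that there are $q\in\mathbb R^n$ and $\alpha>0$ satisfying the pointedness condition*
$$\langle q,w\rangle+w^0\ge\alpha|(1,\hat w)|\qquad\forall x\in U,\ \hat w\in\hat F(x).\tag{5.6}$$
*Then $\hat v\in\Lambda^\pm(y)$ if and only if $\overline D_C^\pm V(y;v)+v^0\ge0$ for every monotone $V:U\to\mathbb R$.*

**Proof.** Time reversal preserves (5.6), with $-q$ in place of $q$, so we treat the sign $+$. Replacing $Y_0$ by $U$ does not change $\Lambda^+(y)$. The "only if" part therefore follows from the proof of Theorem 5.1(i).

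Let $\hat v\notin\Lambda^+(y)$, and put $\lambda:=(|\langle q,v\rangle+v^0|+1)/\alpha$. Since $\hat v/\lambda\notin M^+(y)$, there are $U\ni y_m\to y$ and $0<\varepsilon\le1/(|q|+2)$ such that
$$d\big((0,\hat v),\ \lambda\mathcal N^+(y_m)+\Gamma_0\big)>2\varepsilon.\tag{5.7}$$
Passing to a subsequence, we may assume that either all $y_m$ equal $y$ or none does. In both cases every $y_m$ is isolated in $Z:=\{y\}\cup\{y_m:m\ge1\}$.

For an arc $\gamma$ in $U$, put $J(\gamma):=c(\gamma)+\langle q,\gamma(T)-\gamma(0)\rangle$. By (5.6), $J(\gamma)\ge\alpha L(\gamma)$. For $x\in U$ define
$$u(x):=\min\big\{1,\ \inf\{J(\gamma):\gamma\text{ an arc in }U\text{ from }Z\text{ to }x\}\big\},\qquad V(x):=\langle q,x-y\rangle-u(x).$$
Then $0\le u\le1$ and $u=0$ on $Z$. Moreover $u(\gamma(T))\le u(\gamma(0))+J(\gamma)$ for every arc in $U$, so $V$ is monotone.

Suppose that $\overline D_C^+V(y;v)+v^0\ge0$. Since $(y_m,V(y_m))\to(y,V(y))$, by (2.1) we can fix $m$ with the following property. For every small $s>0$ there is $\hat w\in B_\varepsilon(\hat v)$ such that $y_m+sw\in U$ and $V(y_m+sw)\ge V(y_m)-sw^0$. Equivalently,
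$$u(y_m+sw)\le s(\langle q,w\rangle+w^0).$$
For small $s$ the right-hand side is less than $1$. Hence some arc $\gamma$ in $U$ goes from $Z$ to $y_m+sw$ with
$$J(\gamma)\le s(\langle q,w\rangle+w^0+\varepsilon)\le\alpha\lambda s.$$
Thus $L(\gamma)\le\lambda s$. Because $y_m$ is isolated in $Z$, the arc starts at $y_m$ when $s$ is small, and then $c(\gamma)\le s(w^0+\varepsilon)$. Therefore
$$(0,w,w^0+\varepsilon)\in\lambda R^+(y_m,\lambda s)+\Gamma_0.$$
This vector is within $2\varepsilon$ of $(0,\hat v)$. Letting $s\to0_+$ contradicts (5.7). ∎

Condition (5.6) holds if $g_0(x,v)\ge a(1+|v|)$ with $a>0$. It also holds for finite horizon problems, where one component of every velocity equals $1$, if $g_0(x,v)\ge a|v|-b$ near $y$. This includes all finite horizon problems with locally bounded $\hat F$.

**Remark 5.3.** We compare with [16, Theorem 5.1], whose equation numbers are used in this remark.

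Part (i) contains (5.8), and is strictly stronger by Example 7.1. The inequalities (5.9)–(5.11) are left unchanged.

Part (iii) contains (5.15), without affine growth or continuity of $g_0$. Taking a constant sequence $\gamma_k$ in its proof gives (5.12)–(5.14). The normalization is essential: the horizon cones contain $0$ and $\underline D_K^\pm W(y;0)\le0$, so (5.12)–(5.15) carry information only when the zero horizon direction is excluded, as it is in their proofs.

Part (iv) gives the backward inequality of (5.14), with generalized contingent directions, at almost every point of $Y_0^s\cap Y_0^d$ and without optimal trajectories.

Our constructions join infinitely many arcs. We therefore do not claim the statements involving $\Lambda^\pm$ or $Y_0^s$ for the smaller trajectory classes, such as piecewise smooth ones, that are also considered in [16].

## 6. Explicit inequalities under semicontinuity hypotheses

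We now estimate the cones $\Lambda^\pm(y)$ in terms of the data, under either of two hypotheses.

**Hypothesis 6.1.** *The set $Y_0$ is locally closed at $y$, and $F(y)\ne\emptyset$. Every $\hat v\in\hat F(y)$ belongs to $G(y)$ for some lower semicontinuous multifunction $G\subset\hat F$ with closed values, defined on a neighbourhood of $y$ in $Y_0$.*

This holds if $\hat F$ is lower semicontinuous with nonempty closed values on a locally closed $Y_0$. It includes the Hausdorff continuous, Lipschitz and continuously parameterized cases of [16, Hypotheses 3.1–3.3].

**Hypothesis 6.2.** *For some $r>0$ the set $Y_0\cap\overline B_r(y)$ is closed. On this set, $\hat F$ is bounded and $F^e(x):=\hat F(x)+(\{0\}\times[0,\infty))$ has closed graph and convex values.*

As in [16], $D^\infty(A)$ is the set of limits of $r_ma_m$ with $r_m\to0_+$ and $a_m\in A$.

**Theorem 6.3.** *(i) Assume Hypothesis 6.1 and the inward pointing condition $\operatorname{co}F(y)\cap\operatorname{Int}C_y^\pm Y_0\ne\emptyset$, which is automatic if $y\in\operatorname{Int}Y_0$. Then*
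$$\{\hat v\in\overline{\operatorname{cone}}\operatorname{co}\hat F(y):\ v\in C_y^\pm Y_0\}\subset\Lambda^\pm(y).\tag{6.1}$$
*If, in addition, $\hat F$ is continuous with compact values near $y$, then*
$$\hat P_F^\pm(y)=\{\hat v\in\operatorname{co}\hat F(y):\ v\in C_y^\pm Y_0\}.\tag{6.2}$$

*(ii) Assume Hypothesis 6.2. Then, with no inward pointing condition,*
$$\operatorname*{Liminf}_{x\to y}\{\hat v\in F^e(x):\ v\in\overline{\operatorname{co}}K_x^\pm Y_0\}\subset\Lambda^\pm(y).\tag{6.3}$$
*If, in addition, $\hat F$ itself has closed graph and convex values on $Y_0\cap\overline B_r(y)$, then*
$$\hat P_F^\pm(y)=\operatorname*{Liminf}_{x\to y}\{\hat v\in\hat F(x):\ v\in K_x^\pm Y_0\}.\tag{6.4}$$

*(iii) Let $\hat F$ be Hausdorff upper semicontinuous at $y\in Y_0^d$. Whenever Theorem 5.1(iii) applies, its vector $(\tau,\hat v)$ can be chosen so that either $\tau>0$ and $\hat v/\tau\in\overline{\operatorname{co}}\hat F(y)$, or $\tau=0$ and $\hat v$ is a unit vector in $D^\infty(\overline{\operatorname{co}}\hat F(y))$.*

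**Proof.** In (i) and (ii) we treat the sign $+$.

(i) First let $\hat v=\sum_{i=1}^N\alpha_i\hat v_i$ be a convex combination of points of $\hat F(y)$, with $v\in\operatorname{Int}C_y^+Y_0$. Take $\delta$ from (B), and let $G_i$ correspond to $\hat v_i$ in Hypothesis 6.1. Put $\mu:=1+\max_i|(1,\hat v_i)|$, and let $0<\varepsilon<\min\{1,\delta/2\}$.

Choose $0<\rho<\delta$ such that $D:=Y_0\cap\overline B_\rho(y)$ is closed and $G_i(x)\cap B_\varepsilon(\hat v_i)\ne\emptyset$ for all $x\in D$ and all $i$. Define
$$\tilde G_i(x):=\begin{cases}\operatorname{Cl}\big(G_i(x)\cap B_\varepsilon(\hat v_i)\big),&x\in D,\\ \overline B_\varepsilon(\hat v_i),&x\notin D.\end{cases}$$
These maps are lower semicontinuous on $\mathbb R^n$, because $D$ is closed and their values outside $D$ contain their values on $D$.

Divide each interval $[1/(k+1),1/k)$ into $N$ intervals in the proportions $\alpha_i$, and set $i(t):=i$ on the $i$th one. Then $\int_0^t\hat v_{i(\sigma)}\,d\sigma=t\hat v+O(t^2)$. For $x\in Y_0\cap B_\rho(y)$, result (C) gives a solution of
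$$(\gamma',z')\in\tilde G_{i(t)}(\gamma),\qquad(\gamma,z)(0)=(x,0).$$
For all small $t>0$,
$$|(\gamma(t)-x,z(t))/t-\hat v|\le2\varepsilon<\delta.$$
By (B), $\gamma$ stays in $D$ for a positive time. During that time it is an arc with cost $z(t)$ and length at most $\mu t$. Hence
$$d\big((1,\hat v)/\mu,\mathcal N^+(x)\big)\le2\varepsilon,\qquad d\big(\hat v,\widehat{GK}_F^+(x)\big)\le2\varepsilon.$$
It follows that $\hat v\in\Lambda^+(y)$. If $\hat F$ is bounded near $y$, then also $\hat v\in\hat P_F^+(y)$ by (3.4).

Now fix $\hat u\in\operatorname{co}\hat F(y)$ with $u\in\operatorname{Int}C_y^+Y_0$. Let $\hat v$ belong to the left-hand side of (6.1), and take $\hat w_k\to\hat v$ in $\operatorname{cone}\operatorname{co}\hat F(y)$. For $\theta>0$ and large $k$, we have $w_k+\theta u\in\operatorname{Int}C_y^+Y_0$. So $\hat w_k+\theta\hat u$ is a positive multiple of a vector of the kind just treated. Letting $k\to\infty$ and then $\theta\to0$ proves (6.1).

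The inclusion "$\supset$" in (6.2) follows in the same way, using $(1-\theta)\hat v+\theta\hat u$ and the closedness of $\hat P_F^+(y)$. Conversely, if $\hat v\in\hat P_F^+(y)$, then $v\in C_y^+Y_0$ by definition. Also, every arc of duration $T>0$ satisfies
$$\Delta(\gamma)/T\in\{1\}\times\overline{\operatorname{co}}\,\hat F(\gamma([0,T))).\tag{6.5}$$
Continuity and compactness then give $\hat v\in\operatorname{co}\hat F(y)$.

(ii) Let $\hat v$ belong to the lower limit in (6.3), and let $\varepsilon>0$. For small $\rho$, the map $(x,z)\mapsto F^e(x)\cap\overline B_\varepsilon(\hat v)$ satisfies the assumptions of (D) on $(Y_0\cap B_\rho(y))\times\mathbb R$. Let $(\gamma,z)$ be a resulting solution starting at $(x,0)$.

Near $y$, the function $g_0$ is bounded and has closed epigraph, so $g_0(\gamma,\gamma')$ is integrable. Thus $\gamma$ is an arc, and
$$c(\gamma|_{[0,t]})\le z(t),\qquad|(\gamma(t)-x,z(t))/t-\hat v|\le\varepsilon,\qquad L(\gamma|_{[0,t]})\le\mu t,$$
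where $\mu\ge1$ depends only on the bound for $\hat F$. Hence $d((0,\hat v)/\mu,\mathcal N^+(x)+\Gamma_0)\le\varepsilon$, which proves (6.3).

For "$\supset$" in (6.4), repeat the argument with $\hat F$ in place of $F^e$. It gives $d(\hat v,\widehat{GK}_F^+(x))\le\varepsilon$, and (3.4) applies. For "$\subset$", upper semicontinuity and (6.5) show that $\widehat{GK}_F^+(x)\subset\{\hat v\in\hat F(x):v\in K_x^+Y_0\}$ for $x$ near $y$, and (3.4) applies again.

(iii) The arcs $\eta_m$ in the proof of Theorem 5.1(iii) lie in $\overline B_{s_m}(y)$, and $0<\tau_m\le1$. By (6.5), $\hat v_m=\tau_m\hat u_m+o(1)$ with $\hat u_m\in\overline{\operatorname{co}}\hat F(y)$. Letting $m\to\infty$ gives the two cases. ∎

At interior points of finite value, (6.1) and Theorem 5.1(i) give both Clarke inequalities on $\overline{\operatorname{co}}\hat F(y)\cup D^\infty(\overline{\operatorname{co}}\hat F(y))$. In [16, Theorem 6.1], this conclusion requires a continuous parameterization. For Hausdorff continuous fields, only the contingent inequality on $\hat F(y)$ is obtained there.

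Following [16], put
$$H(y,p):=\inf_{\hat v\in\hat F(y)}[\langle p,v\rangle+v^0],\qquad H^\infty(y,p):=\inf_{\hat v\in D^\infty(\overline{\operatorname{co}}\hat F(y)),\ |\hat v|=1}[\langle p,v\rangle+v^0],$$
with $\inf\emptyset=\infty$. Let $\underline\partial_KW(y)$ be the set of $p$ with $\langle p,\cdot\rangle\le\underline D_K^+W(y;\cdot)$.

**Corollary 6.4.** *Let $O\subset Y_0$ be open in $\mathbb R^n$. Suppose that, at every point of $O$, Hypothesis 6.1 holds and $\hat F$ is Hausdorff upper semicontinuous. Then*
$$\min\{H(y,p),H^\infty(y,p)\}=0\qquad\forall y\in O\cap Y_0^d,\ p\in\underline\partial_KW(y).\tag{6.6}$$
*If, moreover, $F(y)$ spans $\mathbb R^n$ for every $y\in O$, then at almost every $y\in O\cap Y_0^d$ the function $W$ is differentiable and (6.6) holds with $p=DW(y)$.*

**Proof.** Let $\hat v\in\overline{\operatorname{co}}\hat F(y)\cup D^\infty(\overline{\operatorname{co}}\hat F(y))$. By (6.1) and the left inequality in (5.1), $\underline D_K^+W(y;-v)\le v^0$. Hence $\langle p,v\rangle+v^0\ge0$, and both Hamiltonians are nonnegative.

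The vector in Theorem 6.3(iii) satisfies $\langle p,v\rangle+v^0\le0$ by (5.3), so one of the Hamiltonians vanishes.

If $F(y)$ spans $\mathbb R^n$, the convex cone $\Lambda^+(y)$ contains $\hat F(y)$ and $(0,1)$, which together span $\mathbb R^{n+1}$. Thus $O\subset Y_0^s$, and Theorem 5.1(iv) applies. ∎

## 7. Examples

**Example 7.1** (no peritangent directions). Let $Y_0=(-1,1)$, $Y_1=\{1\}$, $g=0$ and $F\equiv\{1\}$. Let $g_0(x,1)$ be the indicator function of a Borel set $A$ such that both $A$ and its complement have positive measure in every interval. Then $W(y)=\operatorname{meas}(A\cap[y,1])$.

The set $\widehat{GK}_F^\pm(x)$ equals $\{(1,1)\}$ at density points of $A$, and $\{(1,0)\}$ at density points of its complement. By (3.4), $\hat P_F^\pm(y)=\emptyset$ for every $y$. The horizon sets reduce to $\{0\}$, so [16, (5.8)] gives no information.

On the other hand, every arc has $c\le T$ and $L\le\sqrt3\,T$, so $(1,1)\in\Lambda^\pm(y)$. Theorem 5.1(i) gives $\overline D_C^\pm W(y;1)\ge-1$. This is an equality at every $y$, because $W'=-1$ on a dense set.

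**Example 7.2** (the length normalization is needed). Let $Y_0=(-1,1)\times(-1,\infty)$ and $Y_1=\{1\}\times(-1,\infty)$. On $I_m:=[-1/m,-1/(m+1))$, for $m\ge1$, put
$$\phi(z):=-\frac1{m+1}-z,\qquad\psi(z):=\frac1m.$$
On $[0,\infty)$ put $\phi:=1$ and $\psi:=0$. Take
$$F(x)=\{(u,\phi(x_2)|u|):u\in\mathbb R\},\qquad g_0=0,\qquad g(x)=\psi(x_2).$$
By Gronwall's lemma, a trajectory starting with $x_2\in I_m$ keeps $x_2\in I_m$. Hence $W(x)=\psi(x_2)$.

Moving $x_1$ out and back with speed $1/\phi(x_2)$ shows that $((0,1),0)\in\widehat{GK}_F^+(x)$ at *every* $x\in Y_0$. Now let $s_m=m^{-3}$ and $y_m=(0,-1/(m+1)-s_m/2)$. Then $(y_m,W(y_m))\to(0,W(0))$. For any $v_m\to(0,1)$ and large $m$,
$$\frac{W(y_m+s_mv_m)-W(y_m)}{s_m}\le-\frac{m^2}{m+1}\to-\infty.$$
The Clarke inequality thus fails at the origin in the direction $((0,1),0)$. Consequently, $\mathcal N^\pm$ cannot be replaced by $\mathcal K^\pm$ in (3.2), and boundedness cannot be omitted in (3.4).

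**Example 7.3** (the restrictions in Theorem 5.1(iii) and (iv)). Let $\xi_m:=m^{-1}(\cos m^{-1},\sin m^{-1})$. Let $Y_0$ be the union of the segments $[0,\xi_m)$, and let $Y_1:=\{\xi_m:m\ge1\}$. Take $F(x)=\{x/|x|\}$ for $x\ne0$, $F(0)=\emptyset$, $g_0=0$ and $g(\xi_m)=m^{-1/2}$.

Then $W(0)=0$ and $W(x)\ge|x|^{1/2}$. Every unit vector of $\mathcal K^+(0)$ has $v\ne0$, and so $\underline D_K^+W(0;v)=+\infty$. The exception made in (iii) is therefore necessary.

Finally, let $Y_0=(0,1)\times\mathbb R$, $Y_1=\{1\}\times\mathbb R$, $F\equiv\{(1,0)\}$ and $g_0=0$. Then $W(x)=g(1,x_2)$ may be discontinuous everywhere, so solidity cannot be omitted in (iv).
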